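# A Short Proof of Randomized Compression for Block-Hankel Approximant Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recurrence relations of a vector sequence over $\mathbb A=\mathbb K[x]/\langle x^d\rangle$ can be read off an approximant basis of a $\mu\times en$ block-Hankel matrix. Hyun, Neiger and Schost compress this matrix with a random constant multiplier. Their theorem states that the basis is then found in $\tilde O(\mu end+\mu^\omega d)$ field operations with probability at least $1-\mu/\kappa$, where $\kappa$ is the size of the sample set. We give a short proof, by reduction to the injectivity of a linear map on a vector space of dimension at most $\mu$. The probability bound is proved both for their dense multiplier and for a Hankel multiplier. The cost bound is proved for all parameters with the Hankel multiplier, and for $\mu\in O(e)$ with the dense one. With the Hankel multiplier, we further lower the cost to $\tilde O((\mu+e)nd+\mu^\omega d)$.

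## 1 Introduction

Recovering the linear recurrences of a sequence from its first terms is a basic task in computer algebra. Hyun, Neiger and Schost [5] studied it for sequences in $\mathbb A^n$, where $\mathbb A=\mathbb K[x]/\langle x^d\rangle$ and $\mathbb K$ is a field. The recurrences are given by the left kernel over $\mathbb A$ of a block-Hankel matrix $F$, which is very wide when $n$ is large. Their compression theorem [5, Thm. 5.2] says that this kernel can be computed quickly, and with good probability, from $FC$, where $C$ is a random constant matrix with few columns.

This paper gives a simpler proof of that theorem (Section 3). If the compression fails, then $C$ cancels a nonzero vector in the row module of $F$ over $\mathbb A$. After multiplication by a power of $x$, this vector is $x^{d-1}$ times a nonzero constant vector. The constant vectors that can occur lie in a fixed space of small dimension, and a random $C$ is likely to be injective on that space.

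The cost bound needs some care. For $F$ of size $\mu\times en$, the multiplier of [5] has independent entries, and $FC$ is said to cost $\tilde O(\mu end)$ because $F$ is block-Hankel. Carrying out this argument gives $\tilde O(\mu(\mu+e)nd)$. The two bounds agree when $\mu\in O(e)$, which covers the application to sequences. Outside that range we do not prove the stated cost for the dense multiplier, and Section 3.3 explains the obstacle. We obtain all the conclusions of the theorem, for all parameters, by taking $C$ to be a Hankel matrix. One correctness proof covers both multipliers.

The remaining sections are not needed for this proof. Section 4 shows that, given a bound $e$ on the order of a sequence, the Hankel multiplier finds its recurrences in $\tilde O(end+e^\omega d)$ operations by a Monte Carlo algorithm, against $\tilde O(e^2nd+e^\omega d)$ in [5]. Section 5 records short proofs of the two other theorems of [5].

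The only earlier proof of the compression theorem that we know is the original one [5, Lem. 5.3 and 5.4]. It takes a right kernel basis of $F$ and uses a result of Zhou and Labahn [11] to show that this basis has full rank at $x=0$. It then completes $C$ to a square polynomial matrix, applies the DeMillo–Lipton–Schwartz–Zippel lemma, and concludes by a divisibility argument on the adjugate. We use none of these steps. They are replaced by the rank–nullity theorem and the fact that a polynomial of degree one has one root.

Our ingredients are classical. Testing injectivity on the socle is the dual form of Nakayama's lemma, and the space $V$ below is one of the torsion codes from coding theory over chain rings (see [8]). Toeplitz multipliers were used to preserve rank by Kaltofen and Saunders [7]; see also [2]. Lemma 3.4 is a variant of their result. Closest to our setting, Elsheikh, Giesbrecht, Novocin and Saunders [3, Sec. 3.2] preserve Smith forms over $\mathbb Z/p^k\mathbb Z$ with scaled Toeplitz multipliers, using the Cauchy–Binet formula and the Schwartz–Zippel lemma. Random column compression of polynomial matrices also appears in the work of Storjohann and Villard [9].

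## 2 Approximants and Hankel Matrices

Costs count operations in $\mathbb K$, the notation $\tilde O$ hides logarithmic factors, and $\omega$ is a feasible exponent for matrix multiplication. Rows and columns are numbered from $0$.

### 2.1 Approximant bases

For $F\in\mathbb K[x]^{\mu\times\nu}$ and $d\ge1$, the module of approximants is
$$\mathcal A_d(F)=\{p\in\mathbb K[x]^{1\times\mu}\mid pF=0 \bmod x^d\}.$$
For each shift $w\in\mathbb Z^\mu$, it has a unique basis in $w$-Popov form. Like [5], we rely on the following subroutine.

**Fact 2.1** ([4]; [6, Thm. 1.2 and Lem. 2.2]). *Let $\nu\le\mu$ and $\deg F<d$. The $w$-Popov basis of $\mathcal A_d(F)$ is a $\mu\times\mu$ matrix of degree at most $d$. A deterministic algorithm, denoted by* PM-Basis$(d,F,w)$, *computes it in $\tilde O(\mu^\omega d)$ operations.*

### 2.2 Structured products

Two polynomials of degree at most $N$ in $\mathbb A[y]$ can be multiplied in $\tilde O(Nd)$ operations [1]. The entries of the product of an $a\times b$ Hankel matrix $(h_{i+j})$ by a vector $(u_j)$ are coefficients of $(\sum_k h_ky^k)(\sum_j u_jy^{b-1-j})$. Over $\mathbb A$, such a product therefore costs $\tilde O((a+b)d)$. By transposition, the same holds with the vector on the left.

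## 3 Compression via a Space of Constant Vectors

### 3.1 Statement and algorithm

Let $d,\mu,e,n$ be positive integers and let $\nu=en$. Vectors $F_0,\dots,F_{\mu+e-2}\in\mathbb K[x]^{1\times n}$ of degree less than $d$ define the matrix
$$F=\begin{bmatrix}F_0&F_1&\cdots&F_{e-1}\\ F_1&F_2&\cdots&F_e\\ \vdots&\vdots&&\vdots\\ F_{\mu-1}&F_\mu&\cdots&F_{\mu+e-2}\end{bmatrix}\in\mathbb K[x]^{\mu\times\nu}.$$
We write $\rho$ for its rank. Fix a finite set $\mathcal R\subseteq\mathbb K$ with $\kappa\ge1$ elements. Our multipliers are
$$C=(c_{j+s\ell})_{0\le j<\nu,\;0\le\ell<r}\in\mathbb K^{\nu\times r},\qquad s\in\{1,\nu\},\tag{1}$$
where the $c_m$ are independent and uniform in $\mathcal R$. For $s=\nu$ all entries are independent, and this is the *dense multiplier* of [5]. For $s=1$ we get the *Hankel multiplier*.

> **Algorithm 1** (with the dense multiplier, this is [5, Algo. 2])
>
> **Input:** $d$, the vectors $F_0,\dots,F_{\mu+e-2}$, and a shift $w\in\mathbb Z^\mu$.
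>
> 1. If $\mu\ge\nu$, return PM-Basis$(d,F,w)$.
> 2. Pick $r$ with $\rho\le r\le\mu$, by default $r=\mu$. If $r=0$, return $I_\mu$.
> 3. Draw $C$ as in (1).
> 4. Compute $FC$.
> 5. Return PM-Basis$(d,FC,w)$.

**Theorem 3.1.** *With either multiplier, Algorithm 1 draws at most $\mu en$ elements of $\mathcal R$ and returns a $w$-Popov matrix $P\in\mathbb K[x]^{\mu\times\mu}$ of degree at most $d$. With probability at least $1-\rho/\kappa\ge1-\mu/\kappa$, this is the $w$-Popov basis of $\mathcal A_d(F)$. With the Hankel multiplier, the cost is*
$$\tilde O(\mu end+\mu^\omega d).$$
*With the dense multiplier, the cost is $\tilde O(\mu(\mu+e)nd+\mu^\omega d)$, which is the same bound when $\mu\in O(e)$.*

### 3.2 Proof

Let $M\subseteq\mathbb A^{1\times\nu}$ be the module generated by the rows of $F$ modulo $x^d$. Define the $\mathbb K$-vector space
$$V=\{v\in\mathbb K^{1\times\nu}\mid x^{d-1}v\in M\}.$$

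**Example 3.2.** If $d=2$ and the rows are $(1,x,0)$ and $(0,x,x)$, then $V$ is spanned by $(1,0,0)$ and $(0,1,1)$. Thus $V$ also records rows that vanish at $x=0$.

The proof consists of two lemmas, neither of which uses the structure of $F$.

**Lemma 3.3.** *We have $\dim V\le\rho$. If $C\in\mathbb K^{\nu\times r}$ and $v\mapsto vC$ is injective on $V$, then $\mathcal A_d(FC)=\mathcal A_d(F)$.*

*Proof.* Multiplication by $x$ on the finite-dimensional space $M$ has kernel $x^{d-1}V$. By rank–nullity, $\dim V=\dim M/xM$. Any generating set of $M$ spans $M/xM$ over $\mathbb K$, and a basis of the $\mathbb K[x]$-row module of $F$ gives such a set with $\rho$ elements. Hence $\dim V\le\rho$.

Clearly $\mathcal A_d(F)\subseteq\mathcal A_d(FC)$. Suppose that $p$ lies in the second module but not in the first. Then $u=pF\bmod x^d$ is a nonzero element of $M$ with $uC=0$. The last nonzero term of $u,xu,x^2u,\dots$ is canceled by $x$, so it equals $x^{d-1}v$ for a nonzero $v\in V$. Since $x^{d-1}vC=0$ and $vC$ is constant, we get $vC=0$, contradicting injectivity. ∎

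**Lemma 3.4.** *If $t=\dim V\le r$ and $C$ is drawn as in (1), then $v\mapsto vC$ is injective on $V$ with probability at least $1-t/\kappa$.*

*Proof.* Let the rows of $G\in\mathbb K^{t\times\nu}$ be an echelon basis of $V$: the last nonzero entry of row $i$ is a $1$ in column $m_i$, with $m_0<\dots<m_{t-1}$. Entry $(i,\ell)$ of $GC$ is then $c_{m_i+s\ell}$ plus a combination of the $c_m$ of smaller index.

For $0\le k<t$, let $\Delta_k$ be the minor of $GC$ on rows and columns $0,\dots,k$, and set $\Delta_{-1}=1$. In this minor, $z=c_{m_k+sk}$ occurs only in entry $(k,k)$. Therefore
$$\Delta_k=z\,\Delta_{k-1}+\Gamma_k,$$
where $\Delta_{k-1}$ and $\Gamma_k$ do not involve $z$. Once the other $c_m$ are fixed, at most one value of $z$ gives both $\Delta_{k-1}\ne0$ and $\Delta_k=0$. This event thus has probability at most $1/\kappa$. If none of these $t$ events occurs, then $\Delta_{t-1}\ne0$, so $GC$ has rank $t$ and the map is injective. ∎

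*Proof of Theorem 3.1.* If the algorithm returns at Step 1, Fact 2.1 gives all the claims. If it returns at Step 2, then $F=0$ and $I_\mu$ is the required basis.

Otherwise $1\le r\le\mu<\nu$, and the algorithm draws $\nu+s(r-1)\le\mu\nu$ elements. Since $\deg FC<d$, Fact 2.1 shows that Step 5 costs $\tilde O(\mu^\omega d)$ and returns the $w$-Popov basis of $\mathcal A_d(FC)$, of degree at most $d$. By the two lemmas, this module equals $\mathcal A_d(F)$ with probability at least $1-\rho/\kappa$.

It remains to bound the cost of Step 4, using Section 2.2. If $C$ is Hankel, each of the $\mu$ rows of $FC$ costs $\tilde O((\nu+r)d)=\tilde O(end)$. If $C$ is dense, group the columns of $F$ by their index modulo $n$. This gives $n$ Hankel matrices of size $\mu\times e$, so each of the $r\le\mu$ columns of $FC$ costs $\tilde O(n(\mu+e)d)$. ∎

### 3.3 Remarks on the dense multiplier

**Cost when $e$ is small.** Take $e=d=1$, $n=\mu^2$ and $r=\mu$. Then $F$ is an arbitrary $\mu\times\mu^2$ matrix over $\mathbb K$, and the dense $C$ is an unstructured $\mu^2\times\mu$ matrix. The cost stated in [5] would require multiplying them in $\tilde O(\mu^3)$ operations, whereas the best exponent we know for this shape is $25/8$ [10]. This is why Theorem 3.1 uses the Hankel multiplier to cover all parameters.

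**Small sample sets.** For the dense multiplier, a direct argument can replace Lemma 3.4. Draw the columns one at a time, and let $W$ be the subspace of $V$ canceled by those drawn so far. If $\dim W=j\ge1$, the next column cancels all of $W$ only if it satisfies $j$ independent linear equations. These determine $j$ of its entries from the others, so this has probability at most $\kappa^{-j}$. Otherwise $\dim W$ drops by one. For $\kappa\ge2$, the success probability is therefore at least
$$\prod_{j=1}^{\rho}(1-\kappa^{-j})\ \ge\ 1-\frac1{\kappa-1}.$$
In [5, Lem. 5.4], a product bound of this form is obtained when $\mathcal R$ is a whole finite field. Here $\mathcal R$ is arbitrary.

## 4 Speed-up Using Both Structures

With the Hankel multiplier, the cost analysis above ignores the structure of $F$. Using it as well gives a better bound.

**Proposition 4.1.** *With the Hankel multiplier, Algorithm 1 can be run in $\tilde O((\mu+e)nd+\mu^\omega d)$ operations.*

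*Proof.* Only Step 4 needs attention. Let $f_0,f_1,\dots$ be the entries of $F_0,F_1,\dots$ listed in order, so that entry $(i,j)$ of $F$ is $f_{in+j}$. Write $C=C^-+C^0+C^+$, where the three Hankel summands keep the $c_m$ with $m<r-1$, with $r-1\le m<\nu$, and with $m\ge\nu$, respectively.

The matrix $C^-$ vanishes outside its first $r-1$ rows, and $C^+$ vanishes outside its last $r-1$ rows. So $FC^-$ and $FC^+$ can be computed row by row in $\tilde O(\mu rd)\subseteq\tilde O(\mu^\omega d)$ operations.

Each $c_m$ kept in $C^0$ occurs in every column. Hence entry $(i,\ell)$ of $FC^0$ is $\sum_{m=r-1}^{\nu-1}f_{in+m-\ell}\,c_m$. This is the coefficient of $y^{in-\ell+\nu-1}$ in
$$\Big(\sum_k f_ky^k\Big)\Big(\sum_{m=r-1}^{\nu-1}c_m\,y^{\nu-1-m}\Big).$$
This single product in $\mathbb A[y]$ costs $\tilde O((\mu+e)nd)$. ∎

Let $\boldsymbol s=(S_k)_{k\ge0}$ be a sequence in $\mathbb A^n$. For $p=\sum_ip_iy^i\in\mathbb A[y]$, put $p\cdot\boldsymbol s=(\sum_ip_iS_{k+i})_{k\ge0}$. The *annihilator* $\operatorname{Ann}(\boldsymbol s)$ is the ideal of all $p$ with $p\cdot\boldsymbol s=0$. The sequence is *linearly recurrent* if this ideal contains a monic polynomial, and its *order* is the least degree of such a polynomial.

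**Corollary 4.2.** *Let $\boldsymbol s$ be linearly recurrent of order at most $e$, where $e\ge1$. From $S_0,\dots,S_{2e-1}$, one can compute in $\tilde O(end+e^\omega d)$ operations a set of polynomials that generates $\operatorname{Ann}(\boldsymbol s)$ with probability at least $1-(e+1)/\kappa$.*

*Proof.* We repeat the reduction of [5, Sec. 5.1]. Take $\mu=e+1$, and let $F_k$ be the lift of $S_k$ of degree less than $d$. Let $q\in\operatorname{Ann}(\boldsymbol s)$ be monic of degree at most $e$. Division by $q$ shows that $\operatorname{Ann}(\boldsymbol s)$ is generated by its elements of degree at most $e$.

For $\deg p\le e$, the equation $[p_0\ \cdots\ p_e]F=0$ over $\mathbb A$ says that the first $e$ terms of $p\cdot\boldsymbol s$ vanish. Since the monic polynomial $q$ cancels $p\cdot\boldsymbol s$, this is equivalent to $p\cdot\boldsymbol s=0$. So the rows of a basis of $\mathcal A_d(F)$, reduced modulo $x^d$, give generators of $\operatorname{Ann}(\boldsymbol s)$. Now apply Theorem 3.1 and Proposition 4.1. ∎

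## 5 Generators of Annihilators

The two other theorems of [5] also follow from short standard arguments.

Let $\pi:\mathbb K[\alpha,\beta]\to\mathbb A[y]$ send $(\alpha,\beta)$ to $(x,y)$. For $p\in\mathbb A[y]$, write $\hat p$ for its lift of degree less than $d$ in $\alpha$.

**Proposition 5.1** ([5, Thm. 3.1]). *Let $\boldsymbol s$ be linearly recurrent. For $0\le i<d$, let $P_i$ have least degree among the elements of $\operatorname{Ann}(\boldsymbol s)$ with leading coefficient $x^i$. Then $\hat P_0,\dots,\hat P_{d-1},\alpha^d$ form a Gröbner basis of $J=\pi^{-1}(\operatorname{Ann}(\boldsymbol s))$ for the lexicographic order with $\alpha\prec\beta$, and the $P_i$ generate $\operatorname{Ann}(\boldsymbol s)$.*

*Proof.* The listed polynomials lie in $J$. Let $g\in J$ be nonzero, with leading monomial $\alpha^i\beta^j$. If $i\ge d$, this monomial is divisible by $\alpha^d$. Otherwise $\pi(g)$ has degree $j$, and its leading coefficient is a unit times $x^a$ for some $a\le i$. Then $\deg P_a\le j$, so the leading monomial of $\hat P_a$ divides $\alpha^i\beta^j$. This proves the first claim. A Gröbner basis generates its ideal, so applying $\pi$ gives the second. ∎

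**Proposition 5.2** ([5, Sec. 8.2]). *Let $B\in\mathbb A^{n\times n}$, and suppose that the minimal polynomial of $B(0)$ has degree $n$. Then the ideal $\{p\in\mathbb A[y]\mid p(B)=0\}$ is generated by the characteristic polynomial of $B$, which is monic of degree $n$.*

*Proof.* By the Cayley–Hamilton theorem and division, it suffices to exclude a nonzero $p$ of degree less than $n$ with $p(B)=0$. As in Lemma 3.3, the last nonzero term of $p,xp,x^2p,\dots$ would be $x^{d-1}q$, with $q\in\mathbb K[y]$ nonzero of degree less than $n$. Then $x^{d-1}q(B)=0$ gives $q(B(0))=0$, a contradiction. ∎
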